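# Masked Gradients and the Limits of Adaptive Methods in Randomly Initialized Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep, narrow networks are initialized on a plateau that gradient descent needs exponential time to leave. Adaptive methods have been credited with removing this obstacle at any depth. We show that they can be trapped just as long on a second plateau. The task is to reproduce two images, one with vertical and one with horizontal stripes, using a Xavier-initialized linear convolutional network with $L$ layers and $c$ channels.

First, with one channel and $2\times2$ filters, Adam, RMSprop and AdamW learn one image in polynomial time and then stall for $e^{\Omega(L)}$ steps, with constant probability. After an orthogonal change of coordinates, the same algorithms learn both images in polynomial time.

Second, for every filter size $k\ge2$ and every width $c\le L^{1-\zeta}$, AdaGrad and AMSGrad need superpolynomial time. So does a class of optimizers containing Adam, Lion and Muon, unless the network's output first shrinks by a further superpolynomial factor.

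Third, an optimizer in this class that converges on the first image cannot learn the second in subexponential time if the second is sampled at a small inverse-polynomial rate.

## 1 Introduction and related work

For linear networks, the cost of vanishing gradients is well understood. From Gaussian initialization, gradient descent converges quickly if the width is roughly linear in the depth or larger (Du and Hu, 2019). It needs exponential time at width one (Shamir, 2019) and $\exp(\Omega(L^\zeta))$ steps at width $L^{1-\zeta}$ (Hu et al., 2020). These lower bounds rest on the gradient being small, so they do not apply to methods that normalize it. Shamir names adaptive step sizes as a possible way around them.

Orvieto et al. (2021) make the case that adaptivity does get around them. They show that curvature vanishes along with the gradient. They then argue that RMSprop adapts to this curvature and can therefore optimize networks regardless of depth. Their evidence is a continuous-time calculation on a network of width one, the *neural chain*, and experiments on fully connected and convolutional networks. Related accounts of fast saddle escape are given by Dauphin et al. (2015), Staib et al. (2019) and, for deep diagonal networks, Jacobs et al. (2026).

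We show that this conclusion fails already for linear convolutional networks. Depth attenuates different input patterns by very different factors, and the least attenuated pattern sets the normalization of *every* weight. If this pattern consists of vertical stripes, all taps in a column of a filter receive almost the same gradient, and hence almost the same update. Such updates do not change the response to horizontal stripes. The optimizer therefore leaves the initial plateau at full speed, while the second pattern stays as attenuated as it was at initialization.

We obtain three results.

- **Chains (Section 3).** With one channel, Adam, RMSprop and AdamW take exponential time in the usual coordinates and polynomial time in Fourier coordinates.
- **Sublinear width (Section 4).** AdaGrad and AMSGrad take superpolynomial time, with no assumption on the trajectory. For methods that forget old gradients, the bound holds until the output relapses in a sense defined below. It becomes exponential in $L/c$ once the first plateau has been left.
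- **Rare examples (Section 5).** In the same range of widths, no optimizer in our class can both converge quickly on a frequent pattern and learn a sufficiently rare one.

**Earlier ideas.** Bengio et al. (1994) observed that a large gradient component can hide an exponentially small one in the shared weights of a recurrent network. Adam's sensitivity to rotations is studied by Xie et al. (2025). Rippel et al. (2015) found empirically that a Fourier parametrization of filters speeds it up, and our first theorem shows that the gain can be exponential. Known negative results for Adam include constructed convex problems (Reddi et al., 2018) and escape times polynomial in the dimension under a noise model (Long et al., 2026). We know of no earlier lower bound that is superpolynomial in depth for scale-invariant methods started from a standard initialization.

We use the Fourier form of linear convolutional networks (e.g. Gunasekar et al., 2018), the classical decomposition of Gaussian matrix products (Cohen and Newman, 1984), and a perturbation expansion similar to that of Hu et al. (2020).

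## 2 Notation and setting

Images are functions on $\mathbb Z_r^2$, so padding is circular. Filters have size $k\times k$, where $k\ge2$ divides $r$. Layer $\ell$ has a matrix $W^\ell_v\in\mathbb R^{c_\ell\times c_{\ell-1}}$ for each tap $v\in\{0,\dots,k-1\}^2$, and maps $h$ to $z\mapsto\sum_vW^\ell_vh(z+v)$. We take $c_0=c_L=1$ and $c_\ell=c$ otherwise, and write $F_W$ for the network.

For $j=1,2$, let $x_j$ be the unit-norm image proportional to $\cos(2\pi z_j/k)$. The loss is
$$\mathcal L=\mathcal L_1+\mathcal L_2,\qquad \mathcal L_j(W)=\tfrac12\|F_Wx_j-x_j\|^2 .$$
The zero network has loss $1$ and the identity has loss $0$.

We allow label noise. At step $t$ the target for $x_j$ is $(1+\xi_{j,t})x_j$, where the $\xi_{j,t}$ are independent and uniform on $[-\nu,\nu]$, and $0\le\nu\le1/8$. The resulting gradient is $g_t=g^1_t+g^2_t$.

Put $\omega=e^{2\pi i/k}$ and define the *responses* and *gains*
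$$U^\ell_j(W)=\sum_v\omega^{v_j}W^\ell_v,\qquad p_j(W)=U^L_j\cdots U^1_j\in\mathbb C .$$
Let $V_j$ be the space of parameters for which every $W^\ell_v$ depends on $v$ only through $v_j$.

**Lemma 1 (Decoupling).** *We have $\mathcal L_j=\frac12|p_j-1|^2$, and the entry of $g^j$ belonging to $(W^\ell_v)_{mn}$ is*
$$\operatorname{Re}\Big[\overline{(p_j-1-\xi_j)}\;\omega^{v_j}\,\frac{\partial p_j}{\partial (U^\ell_j)_{mn}}\Big].\tag{1}$$
*In particular $g^j\in V_j$. Moreover, $U^\ell_2$ vanishes on $V_1$ and $U^\ell_1$ vanishes on $V_2$.*

*Proof.* The network multiplies the complex image $\omega^{z_j}$ by $p_j$, and $x_j$ is proportional to its real part. This gives the loss, because $\sum_z\omega^{2z_j}=0$ if $k\ge3$ and everything is real if $k=2$. The chain rule gives (1). The last claim follows from $\sum_{n=0}^{k-1}\omega^n=0$. ∎

**Assumption 2 (Random initialization).** *The entries of $W_0$ are independent $\mathcal N(0,\alpha^2/(k^2c))$ with $0<\alpha\le1$. The width satisfies $c\le L^{1-\zeta}$ for some $\zeta>0$.*

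Xavier initialization is $\alpha=1$. We fix $k,\alpha,\zeta,\nu$ and the momentum parameters, and let $L\to\infty$. "With high probability" means with probability $1-o(1)$. We write
$$\Lambda=L/c,\qquad K=e^{\Lambda^{1/3}},\qquad T=e^{\gamma\Lambda},\qquad N_t=K(t+1),$$
where $\gamma>0$ is an absolute constant chosen in Section 4. For large $L$, $K$ exceeds every fixed power of $L$, and $T$ exceeds every fixed power of $K$.

**Optimizers.** We consider iterations
$$W_{t+1}=\theta_tW_t-\eta_t\,\Phi_t(g_0,\dots,g_t)+\delta_{t+1}\Xi_{t+1},\qquad \delta_t=\frac{\delta}{(t+1)^2}.\tag{2}$$
The step size $\eta_t\in[0,K]$ and the weight decay factor $\theta_t\in[0,1]$ may depend on everything seen up to step $t$. The $\Xi_t$ are independent standard Gaussian arrays. The usual algorithms have $\delta=0$. We use the convention $0/0=0$.

**Definition 3 (Regular rules).** *The rule $\Phi$ is regular if the following hold for all $t$.*

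1. *$\|\Phi_t\|_\infty\le N_t$.*
2. *If $g_0,\dots,g_t\in V_j$, then $\Phi_t\in V_j$.*
3. *There is an array $a_t=a_t(g_0,\dots,g_{t-1})$ with this property. If $\mu\in(0,1]$ and every entry of $g_t-a_t$ has modulus at least $\mu$, then for every other history $g'$,*
$$\|\Phi_t(g)-\Phi_t(g')\|_\infty\le\frac{N_t}{\mu}\max_{s\le t}\|g_s-g'_s\|_\infty .\tag{3}$$

*A regular rule has long memory if $a_t=0$ and (3) holds as soon as, for some $s\le t$, every entry of $g_s$ has modulus at least $\mu$.*

**Proposition 4 (Examples).** *The following rules are regular: RMSprop, Adam and AdamW with $\beta_1^2<\beta_2$, sign descent, Lion, and Muon with a fixed number of Newton–Schulz steps. AdaGrad and AMSGrad (with $\beta_1^2<\beta_2$) are regular and have long memory. Any damping constant $\epsilon_{\rm A}\ge0$ is allowed in the denominators.*

*Proof.* All these rules commute with permutations of the taps, which gives property 2. Let $\Delta=\max_s\|g_s-g'_s\|_\infty$.

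An entry of the Adam update is $m/n$, where $m=\sum_s\pi_sg_s$ and $n=(\sum_s\pi'_sg_s^2)^{1/2}+\epsilon_{\rm A}$. RMSprop is the case $\beta_1=0$. With or without bias correction, both weight sequences sum to at most one, and
$$(1-\beta_1)\beta_1^{t-s}\le\pi_s\le\beta_1^{t-s},\qquad(1-\beta_2)\beta_2^{t-s}\le\pi'_s\le\beta_2^{t-s}.$$
By Cauchy–Schwarz, $\sum_s\pi_s|g_s|\le Bn$ for a constant $B=B(\beta_1,\beta_2)$. This gives property 1, and also
$$\Big|\frac mn-\frac{m'}{n'}\Big|\le\frac{|m-m'|+B|n-n'|}{n}.\tag{4}$$
Both differences in the numerator are at most $\Delta$, and $n\ge\sqrt{1-\beta_2}\,|g_t|$. So (3) holds with $a_t=0$.

AMSGrad replaces $n$ by its running maximum, which is at least $\sqrt{1-\beta_2}\max_s|g_s|$. For AdaGrad we have $B=1$, $n\ge\max_s|g_s|$ and $|n-n'|\le\sqrt{t+1}\,\Delta$. In both cases (4) gives long memory.

The remaining rules act on a momentum $m$ in which $g_t$ has weight at least a constant $\pi_*>0$. Let $a_t$ be the value of $g_t$ that makes $m=0$. Then all entries of $m$ have modulus at least $\pi_*\mu$. A sign can change only if $\Delta\ge\pi_*\mu$, which settles sign descent and Lion. For Muon, $m/\|m\|_F$ changes by at most $2\Delta/(\pi_*\mu)$ in each layer. A fixed Newton–Schulz polynomial is bounded and Lipschitz on the Frobenius unit ball, uniformly in the dimension. ∎

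## 3 Masking in convolutional chains and implications for optimization

We begin with $c=1$ and $k=2$. By Lemma 1, the loss is then a sum of two real neural chains. Applying the orthogonal $4\times4$ Fourier matrix to each filter gives coordinates that include $U^\ell_1/2$ and $U^\ell_2/2$. We call these *Fourier coordinates*. The change of coordinates affects neither the law of the initialization nor the trajectory of gradient descent.

**Theorem 5 (Exponential cost of a rotation).** *Let $c=1$, $k=2$, $\nu>0$ and $\delta=0$. Run Adam or RMSprop with $\epsilon_{\rm A}=0$ and $\eta=L^{-d}$, for any fixed $d\ge8$, under either of the schedules*

- *(S1) $\eta_t=\eta/\sqrt{t+1}$ and $\theta_t=1$;*
- *(S2) $\eta_t=\eta$ and $\theta_t=1-\lambda\eta$, for a fixed $0<\lambda\le(1-\beta_1)\nu/20$ (AdamW).*

*Condition on the event, of probability $1/4$, that both initial gains are positive. With high probability the following hold.*

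*(a) In the usual coordinates, $\mathcal L(W_t)\ge\frac12-e^{-L/6}$ for all $t\le e^{\gamma L}$. Also $\mathcal L(W_t)\le\frac12+5\nu^2$ for $L^{2d+1}\le t\le e^{\gamma L}$.*

*(b) In Fourier coordinates, $\mathcal L(W_t)\le9\nu^2$ for $L^{2d+1}\le t\le e^{\gamma L}$.*

The proof is in Appendix B and uses the results of the next section.

**Curvature adaptation.** Part (b) and the upper bound in (a) confirm that adaptive methods leave the initial plateau in polynomial time. The lower bound in (a) shows where the mechanism stops. The diagonal Hessian entry of any tap in layer $\ell$ is $(p_1/U^\ell_1)^2+(p_2/U^\ell_2)^2$. A coordinatewise step size matched to curvature is therefore set by the larger gain alone. The flat direction is still present, but no single coordinate is flat.

## 4 Masking in networks of sublinear width

Let $y_t=\max_j|p_j(W_t)|$ be the norm of the larger output. Define the floor
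$$f_t=\begin{cases}y_0/K,&t<K,\\ 1/K,&t\ge K.\end{cases}$$
The *relapse time* $\tau$ is the first $t$ with $y_t<f_t$. At that time the optimizer has failed on the first plateau in one of two ways. Either it has made the output superpolynomially smaller than at initialization, or the output is negligible after superpolynomially many steps.

For rules with long memory we instead let $\tau$ be the first $t$ with $\max_{s\le t}y_s<f_t$. For these rules $\tau\ge K$ always.

**Theorem 6 (The second plateau).** *Under Assumption 2, let $\Phi$ be regular and let $1/K\le\delta\le L^{-9}$. With high probability,*
$$\mathcal L(W_t)\ge\tfrac12-e^{-\Lambda/6}\qquad\text{for all }t\le\min(\tau,T).$$

The proof uses two lemmas, both proved in Appendix A. The first shows that one gain is far smaller than the other, and stays small near the initial responses.

**Lemma 7 (Gains at initialization).** *Fix $A>0$. With high probability:*

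1. *$y_0\le e^{-\Lambda/5}$.*
2. *$\min_j|p_j(W_0)|\le K^{-A}y_0$.*
3. *For $j=1,2$ and $\theta\in[0,1]$, suppose that $\|U^\ell_j(W)-\theta U^\ell_j(W_0)\|\le L^{-7}/2$ for all $\ell$. Then $p_j(W)$ and all entries of $g^j$ at $W$ have modulus at most $K|p_j(W_0)|$.*

The second shows that a pattern which reaches the output also reaches the gradient of every weight.

**Lemma 8 (No small gradient entries).** *There is an absolute constant $C_0\ge6$ such that, in the setting of Theorem 6 and with high probability, for all $t\ge0$ and $j=1,2$,*
$$\text{every entry of }g^j_t-a_t\text{ has modulus at least }|p_j(W_t)|\,N_t^{-C_0}.\tag{5}$$
*For $t=0$ this also holds when $\delta=0$.*

We set $\gamma=1/(10(C_0+7))$. Since $\mathbb E\|\Xi_t\|_\infty=O(\sqrt{\log L})$, Markov's inequality shows that with high probability
$$\sum_{t\ge1}\delta_t\|\Xi_t\|_\infty\le L^{-8.5}.\tag{6}$$

*Proof of Theorem 6.* Work on the event that (5), (6) and Lemma 7 hold, with $A=2C_0+12$. By symmetry assume $y_0=|p_1(W_0)|$. Put $\varepsilon=|p_2(W_0)|$ and $\mu_s=\frac12f_sN_s^{-C_0}$. Splitting the sum at $s=K$ gives
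$$\sum_{s<T}\frac{K^2N_s\,\varepsilon}{\mu_s}\le K^{2C_0+9}\frac{\varepsilon}{y_0}+(2KT)^{C_0+7}e^{-\Lambda/5}\le K^{-2}.\tag{7}$$
In particular $K\varepsilon\le\mu_s<f_s$ for $s<T$.

Write $\Theta_{s,t}=\theta_s\cdots\theta_{t-1}$. We show by induction on $t\le\min(\tau,T)$ that
$$\|U^\ell_2(W_t)-\Theta_{0,t}U^\ell_2(W_0)\|\le L^{-7}/2\quad\text{for all }\ell.\tag{8}$$
Assume (8) at all times $s<t$. By Lemma 7, $|p_2(W_s)|\le K\varepsilon$ and $\|g^2_s\|_\infty\le K\varepsilon$ at those times.

Fix $s<t$. Since $s<\tau$, we have $y_s\ge f_s$, and hence $|p_1(W_s)|\ge f_s$. By (5), every entry of $g_s-a_s$ has modulus at least $2\mu_s-K\varepsilon\ge\mu_s$. For a rule with long memory, apply the same argument to a time $i\le s$ with $y_i\ge f_s$.

In both cases we may use (3) to compare the true history with the history $g^1=(g^1_0,\dots,g^1_s)$, evaluated along the same trajectory. With $\eta_s\le K$ and (7), this gives
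$$\sum_{s<t}\eta_s\|\Phi_s(g)-\Phi_s(g^1)\|_\infty\le K^{-2}.\tag{9}$$
Lemma 1 and regularity give $\Phi_s(g^1)\in V_1$, so $U^\ell_2(\Phi_s(g^1))=0$. By (2),
$$U^\ell_2(W_t)-\Theta_{0,t}U^\ell_2(W_0)=\sum_{s<t}\Theta_{s+1,t}\,U^\ell_2\Big(\eta_s\big[\Phi_s(g^1)-\Phi_s(g)\big]+\delta_{s+1}\Xi_{s+1}\Big).$$
Since $\|U^\ell_2(Z)\|\le ck^2\|Z\|_\infty$, the right side has norm at most $ck^2(K^{-2}+L^{-8.5})\le L^{-7}/2$. This proves (8) at time $t$.

Finally, $\mathcal L(W_t)\ge\frac12-|p_2(W_t)|\ge\frac12-K\varepsilon\ge\frac12-e^{-\Lambda/6}$. ∎

The proof does not need the weights to stay near their initial values. They may move far, oscillate or diverge along $V_1$.

**Corollary 9 (Training times).**

*(a) Let $\Phi$ have long memory, and let $\delta=0$ or $1/K\le\delta\le L^{-9}$. With high probability the loss stays above $0.49$ for $e^{\Lambda^{1/3}}$ steps. If $\delta\ne0$ and the loss falls below $0.99$ at any of these steps, it stays above $0.49$ for $e^{\gamma\Lambda}$ steps.*

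*(b) In the setting of Theorem 6, the following holds on an event of probability $\frac12-o(1)$. If the loss never exceeds its initial value, it stays above $0.49$ for $e^{\Lambda^{1/3}}$ steps. If in addition it is at most $0.99$ from then on, it stays above $0.49$ for $e^{\gamma\Lambda}$ steps.*

*Proof.* We have
$$1-\mathcal L(W_t)=\sum_j\big(\operatorname{Re}p_j-\tfrac12|p_j|^2\big)\le2y_t.\tag{10}$$
In (a), $\tau\ge K$, and by (10) a loss below $0.99$ at a time $t\le K$ forces $\tau=\infty$. For $s<K$, the proof of Theorem 6 can take $i=0$. So the first claim uses (5) only at time zero and holds for $\delta=0$.

In (b), the phase of the larger initial gain is uniform, on $\{\pm1\}$ if $k=2$ and on the circle otherwise. Its cosine is at least $1/L$ with probability $\frac12-o(1)$. Lemma 7 then gives $1-\mathcal L(W_0)\ge2y_0/K$. By (10), the first hypothesis implies $\tau\ge K$, and the two together imply $\tau=\infty$. ∎

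**Consequences for Adam.** Convergence analyses often take $\beta_2=1-1/H$ for a run of $H\ge2$ steps (Défossez et al., 2022). With bias correction, $\pi'_s\ge1/(4(t+1))$ for $s\le t\le H$. Hence $n\ge\max_s|g_s|/(2\sqrt{t+1})$ and $B\le2\sqrt{t+1}$. By (4), this version of Adam has long memory throughout its run, and (a) applies. For fixed $\beta_2$, part (b) rules out a guarantee of the kind known for wide networks, in which the loss decreases monotonically to zero in polynomial time with high probability.

**Role of the noise.** The perturbation $\delta$ is used only in Lemma 8, where it excludes coincidences such as a weight that receives exactly no gradient from the leading pattern. Its total size over the whole run may be smaller than every inverse power of $L$. Theorem 5 and the first claim of Corollary 9(a) do not need it.

## 5 Masking of rare examples

We now give a statement about all regular rules that does not involve the relapse time. Suppose the second image is present in only some minibatches:
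$$g_t=g^1_t+\chi_tg^2_t,\qquad\chi_t\text{ independent Bernoulli}(b).$$

**Theorem 10 (Convergence prevents later learning).** *In the setting of Theorem 6, fix deterministic schedules $\eta_t,\theta_t$ and integers $T_0\le T_1\le T$. Suppose that for $b=0$, with probability at least $P$,*
$$\mathcal L_1(W_t)\le0.49\quad\text{for all }T_0\le t\le T_1.$$
*Then for every $b$, with probability at least $P-bT_0-o(1)$,*
$$\mathcal L_2(W_t)\ge\tfrac12-e^{-\Lambda/6}\quad\text{for all }t\le T_1.$$

Thus, if an optimizer makes lasting progress on one image in polynomial time $T_0$, it fails for exponentially long on a second image of frequency $0.01/T_0$. It sees that image exponentially many times.

*Proof.* We couple the run with $b=0$, called the reference run, to the run with frequency $b$. They share $W_0$ and the label noise. While their iterates agree, the next iterates are Gaussian with the same covariance, and we couple them maximally. They then separate at step $s+1$ with probability at most $\|D_s\|_2/\delta_{s+1}$, where $D_s$ is the difference of the two means.

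With probability at least $P-bT_0-o(1)$, we have $\chi_s=0$ for all $s<T_0$, and the reference run satisfies the hypothesis, (5), (6) and Lemma 7. (The proof of Lemma 8 does not depend on which gradients drive the iteration.) We bound $D_s$ assuming that the runs agree, and that these conditions hold, up to time $s$.

For $s<T_0$ we have $D_s=0$. All updates $\Phi$ of the reference run lie in $V_1$, so (6) implies (8) along that run. Hence $|p_2|$ and $\|g^2\|_\infty$ are at most $Ke^{-\Lambda/5}$ up to time $s$.

For $T_0\le s<T_1$, the hypothesis gives $|p_1(W_s)|\ge0.01$. By (5), we may apply (3) with $\mu=N_s^{-C_0}/K$, and we get $\|D_s\|_\infty\le N_s^{C_0+4}e^{-\Lambda/5}$. There are at most $K$ parameters, so
$$\|D_s\|_2/\delta_{s+1}\le N_s^{C_0+6}e^{-\Lambda/5}.$$
The sum of these bounds over $s<T$ is $o(1)$. Outside a further event of probability $o(1)$, the runs therefore agree up to time $T_1$, and $|p_2|\le Ke^{-\Lambda/5}$ in both. ∎

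## 6 Conclusion and outlook

Normalizing the gradient compensates for the overall attenuation caused by depth. In convolutional networks it does not compensate for the differences in attenuation between patterns. These differences suffice to make training times superpolynomial, and in the one-channel case exponential, on a task with two examples.

Our results have limits. For Adam with fixed $\beta_2$ and more than one channel, we have not excluded that a relapse occurs and lets the optimizer succeed when both images are frequent. Lemma 1 uses linearity and circular padding, so the theorems do not contradict the ReLU experiments of Orvieto et al. (2021). Whether a similar lower bound holds for ReLU or fully connected networks remains open.

## A Analysis of gains and gradients

### A.1 Proof of Lemma 7

The real and imaginary parts of $v\mapsto\omega^{v_1}$ are orthogonal to those of $v\mapsto\omega^{v_2}$. So the matrices $U^\ell_j(W_0)$ are independent. Their entries are independent centred Gaussians with second moment $\alpha^2/c$. They are real if $k=2$ and circularly symmetric complex if $k\ge3$.

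Fix $j$ and drop it from the notation. Let $h_0=1$, $h_\ell=U^\ell h_{\ell-1}$ and $\kappa_\ell=\|h_\ell\|/\|h_{\ell-1}\|$, so that $|p|=\kappa_1\cdots\kappa_L$. By rotation invariance the $\kappa_\ell$ are independent. For $\ell<L$, the variable $\kappa_\ell^2/\alpha^2$ is Gamma distributed with mean one and shape $c/2$ or $c$. The standard digamma and trigamma bounds give
$$\mathbb E\log\kappa_\ell^2\le-\frac1{2c},\qquad\frac1c\le\operatorname{Var}\log\kappa_\ell^2\le\frac6c .$$

**Part 1.** This follows from Chebyshev's inequality, since $\kappa_L\le L$ with high probability and $\log L=o(\Lambda)$.

**Part 2.** The logarithm of a Gamma variable has a log-concave density, and hence so does $\log|p_1|^2$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Since $p_1$ and $p_2$ are independent,
$$\Pr\big(\big|\log|p_1/p_2|\big|\le A\log K\big)=O(\Lambda^{1/3-1/2})=o(1).$$

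**Part 3.** The direction of $h_{m-1}$ is uniform and independent of $U^n\cdots U^m$. Its overlap with a top right singular vector of this product is below $L^{-4}$ with probability $O(\sqrt c\,L^{-4})$. Also $\Pr(\kappa_\ell<L^{-2})=O(\sqrt c\,L^{-2})$. By a union bound, with high probability,
$$\|U^n\cdots U^m\|\le L^4\kappa_m\cdots\kappa_n\quad(m\le n),\qquad\kappa_\ell\ge L^{-2}\quad(\ell\le L).$$

Let $\|E^\ell\|\le L^{-7}$ and expand $\prod_\ell(\theta U^\ell+E^\ell)$. A term with $i$ factors $E^\ell$ contains at most $i+1$ consecutive products of the $U^\ell$. Its modulus is therefore at most
$$L^{-7i}\,L^{4(i+1)}\,L^{2i}\,|p|=L^{4-i}|p|.$$
Summing over all terms bounds the perturbed gain by $L^4(1+1/L)^L|p|\le3L^4|p|$.

The gain is affine in each entry of each response. If all $\|E^\ell\|\le L^{-7}/2$, a difference quotient with increment $L^{-7}/2$ thus bounds each partial derivative by $12L^{11}|p|$. By (1) and part 1, the gradient entries have modulus at most $36L^{11}|p|\le K|p|$. ∎

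### A.2 Proof of Lemma 8

We use the inequality of Carbery and Wright (2001). If $Q$ is a nonzero real polynomial of degree at most $5$ and $\Xi$ is a standard Gaussian vector of any dimension, then
$$\Pr\big(|Q(\Xi)|\le u\,\|Q(\Xi)\|_{L^2}\big)\le Cu^{1/5}\qquad(u>0).$$
In this proof $C$ denotes absolute constants.

Given the past, $W_t=\overline W+\sigma\Xi$ with $\overline W$ known and $N_t^{-2}\le\sigma\le1$. For $t=0$ this holds with $\overline W=0$, whatever $\delta$ is. By (6) and property 1 of Definition 3, with high probability both $\overline W$ and $W_t$ have entries bounded by $N_t^3$ for all $t$. It suffices to bound the probability that (5) fails on this event.

Fix $t$, $j$ and a weight $(W^\ell_v)_{mn}$ with $1<\ell<L$. Condition on the past, on $\xi_{j,t}$, and on all layers of $W_t$ other than $\ell-1,\ell,\ell+1$. This fixes $a_t$, the row vector $\mathbf A=U^L_j\cdots U^{\ell+2}_j$ and the column vector $\mathbf H=U^{\ell-2}_j\cdots U^1_j$. Empty products equal $1$. If $\mathbf A$ or $\mathbf H$ is zero, there is nothing to prove.

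By (1), the chosen entry of $g^j_t-a_t$ is the following polynomial in the at most $K$ weights of the three free layers:
$$R=\operatorname{Re}[\overline{p_j}\,\omega^{v_j}q]-(1+\xi_{j,t})\operatorname{Re}[\omega^{v_j}q]-\text{const},\qquad q=(\mathbf AU^{\ell+1}_j)_m\,(U^{\ell-1}_j\mathbf H)_n.$$
Its three terms are homogeneous of degrees $5$, $2$ and $0$. The coefficient of the monomial $(W^{\ell+1}_{v'})_{m'm}(W^{\ell-1}_0)_{nn'}$ is therefore
$$-(1+\xi_{j,t})\operatorname{Re}\big[\omega^{v_j+v'_j}\mathbf A_{m'}\mathbf H_{n'}\big].$$
Choose $m',n'$ to maximize $|\mathbf A_{m'}\mathbf H_{n'}|$. Then choose $v'$ so that the real part has at least half the modulus. This is automatic for $k=2$. For $k\ge3$, some power of $\omega$ rotates any number to within $\pi/3$ of the positive axis. So $R$ has a coefficient of modulus at least $\|\mathbf A\|\|\mathbf H\|/(3c)$.

Let $Q(\Xi)=R(\overline W+\sigma\Xi)$, and let $M$ be the largest modulus of a coefficient of $Q$. There are at most $(K+1)^5$ monomials. Substituting $\Xi=(W-\overline W)/\sigma$ shows that every coefficient of $R$ is at most $MN_t^C$ in modulus. Expanding $Q$ in orthonormal Hermite polynomials of degree at most $5$, whose coefficients are bounded, gives $M\le N_t^C\|Q\|_{L^2}$. Hence
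$$\|Q\|_{L^2}\ge N_t^{-C}\|\mathbf A\|\|\mathbf H\|.$$
Taking $u=N_t^{-15}$, we get $|R|\ge N_t^{-C}\|\mathbf A\|\|\mathbf H\|$ except with probability $CN_t^{-3}$. On the other hand, $|p_j(W_t)|\le\|\mathbf A\|\|\mathbf H\|(ck^2N_t^3)^3$. This proves (5) for the chosen entry.

For $\ell=1$ or $\ell=L$ there is only one neighbouring layer. The degrees are then $3$, $1$ and $0$, and the same argument applies to a linear monomial from that layer.

A union bound over the at most $K$ weights, both values of $j$ and all $t$ gives total failure probability $O(K^{-2})$. ∎

## B Behaviour of Adam on the chain

In this appendix, constants $C$ may depend on $\beta_1,\beta_2,\nu,\lambda$, and $\Phi_t$ is the scalar Adam or RMSprop rule. It is odd and invariant under positive rescaling of the history. We have $\Lambda=L$.

### B.1 A single chain

**Lemma 11 (Escape and confinement).** *Take the hyperparameters of Theorem 5, $\kappa\in\{2,4\}$, $|\xi_t|\le\nu$ and an integer $T'\le T$. Suppose that for $t<T'$,*
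$$w_{\ell,t+1}=\theta_tw_{\ell,t}+\eta_t\phi_{\ell,t}+e_{\ell,t},\qquad\phi_{\ell,t}=\kappa\,\Phi_t\Big(\frac{\rho_0}{w_{\ell,0}},\dots,\frac{\rho_t}{w_{\ell,t}}\Big),$$
*where $p_t=\prod_\ell w_{\ell,t}$ and $\rho_t=(1+\xi_t-p_t)p_t$. Assume that*

1. *$L^{-2}\le w_{\ell,0}\le L/2$ for all $\ell$, and $\prod_\ell(w_{\ell,0}+L^{-2})<1/2$;*
2. *$\sum_{t<T'}|e_{\ell,t}|\le1/K$ for all $\ell$;*
3. *$|1+\xi_t-p_t|\ge e^{-L}$ for $t<T'$.*

*Then, for large $L$, we have $p_t\ge p_0/2$ for all $t\le T'$, and $|p_t-1|\le3\nu$ for $L/\eta^2\le t\le T'$.*

*Proof.* We show by induction on $t$ that
$$L^{-2}/2\le w_{\ell,s}\le L,\qquad p_s\le2,\qquad p_i\le2p_s\qquad(i\le s\le t).\tag{11}$$
Assume (11) for some $t<T'$, and let $s\le t$. Note that $|\rho_i|\le4p_s$ for $i\le s$. Call a time $i\le s$ *recent* if $i\ge s-L^2$.

**Step 1: all layers take almost the same step.** By (11) and the boundedness of $\Phi$,
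$$|\log(w_{\ell,i+1}/w_{\ell,i})|\le CL^2(\eta_i+|e_{\ell,i}|)\qquad(i\le t).$$
For recent $i$ we have $\eta_i\le2L\eta_s$, and therefore
$$|\log(w_{\ell,s}/w_{\ell,i})|\le\Delta_{\ell,s}:=CL^5\eta_s+CL^2\sum_{i'\text{ recent}}|e_{\ell,i'}|.$$
Since $\sum_\ell\Delta_{\ell,s}=o(1)$, we get $p_i=(1+o(1))p_s$ for recent $i$. Likewise $p_{s+1}=(1+o(1))p_s$.

Let $\phi_s=\kappa\Phi_s(\rho_0,\dots,\rho_s)$. By scale invariance, $\phi_{\ell,s}$ is obtained from $\phi_s$ by multiplying each $\rho_i$ by $w_{\ell,s}/w_{\ell,i}$. We apply (4). The recent terms change $m$ and $n$ by at most $C\Delta_{\ell,s}n$. The older terms change them by at most $CL^3p_s\max(\beta_1,\beta_2)^{L^2/2}$, while $n\ge p_se^{-L}/C$ by assumption 3. Hence
$$|\phi_{\ell,s}-\phi_s|\le C\Delta_{\ell,s}+e^{-L}.\tag{12}$$

The sum $\sum_{s\le t}\Theta_{s+1,t+1}\eta_s^2$ is at most $L\eta^2$ under (S1) and at most $\eta/\lambda$ under (S2). Both are $O(L^{-8})$. Summing (12) along the recursion gives
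$$w_{\ell,t+1}=\Theta_{0,t+1}w_{\ell,0}+z_{t+1}+O(L^{-3}),\tag{13}$$
where $z_{t+1}=\sum_{s\le t}\Theta_{s+1,t+1}\eta_s\phi_s$ does not depend on $\ell$.

**Step 2: the gain is pushed towards one.** Put $c_*=(1-\beta_1)\nu/6$. Set $\lambda=0$ under (S1), so that $\lambda\le c_*/3$ under both schedules.

Suppose $p_s\le1-2\nu$. Then $\rho_s\ge\nu p_s$, and $\rho_i>0$ for all recent $i$. So $m\ge((1-\beta_1)\nu-o(1))p_s$ and $n\le4p_s$. By (12), $\phi_{\ell,s}\ge c_*$ for all $\ell$. The AM–GM inequality gives $\sum_\ell1/w_{\ell,s}\ge L$, and thus
$$\log p_{s+1}-\log p_s\ge\tfrac12c_*L\eta_s-CL^2\sum_\ell|e_{\ell,s}|.\tag{14}$$

If instead $p_s\ge1+2\nu$, the same argument gives $\phi_{\ell,s}\le-c_*$. Then $\log p$ increases by at most $CL^2\sum_\ell|e_{\ell,s}|$.

These error terms sum to $o(1)$ over all times, and any single step changes $\log p$ by $o(1)$. Considering the last visit above $1-2\nu$ and the last visit below $1+2\nu$, we obtain, for all $i\le s\le t+1$,
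$$(1-o(1))\min(p_i,1-2\nu)\le p_s\le1+2\nu+o(1).\tag{15}$$
Since $\nu\le1/8$, this gives the last two bounds in (11) at time $t+1$.

**Step 3: no factor becomes too small or too large.** Since $p_{t+1}\le2$, some $w_{\ell,t+1}$ is at most $2$. By (13), $z_{t+1}\le3$, so every $w_{\ell,t+1}$ is at most $L$.

For the lower bound, suppose first that $p_s\le1-2\nu$ for all $s\le t$. Whenever $w_{\ell,s}\le1$ we have $\phi_{\ell,s}\ge\lambda w_{\ell,s}$, so this factor can decrease only through $e_{\ell,s}$. Hence $w_{\ell,t+1}\ge L^{-2}-1/K$.

Otherwise (15) gives $p_{t+1}\ge1/2$. By assumption 1, some factor satisfies $w_{\ell,t+1}\ge w_{\ell,0}+L^{-2}$. By (13), $z_{t+1}\ge L^{-2}-O(L^{-3})$, and then every factor is at least $L^{-2}/2$. This completes the induction.

**Conclusion.** The bound $p_t\ge p_0/2$ is part of (11). We have $\log p_0\ge-2L\log L$, and $\sum_{s<t}\eta_s\ge\sqrt L$ for $t\ge L/\eta^2$. By (14), the gain has exceeded $1-2\nu$ by any such time $t$. Then (15) gives $|p_t-1|\le3\nu$. ∎

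### B.2 Proof of Theorem 5

Conditioning on an event of probability $1/4$ preserves all high-probability statements. For each $j$, put
$$w_{\ell,t}=\operatorname{sign}\big(U^\ell_j(W_0)\big)\,U^\ell_j(W_t).$$
The initial gain is positive, so $\prod_\ell w_{\ell,t}=p_j(W_t)$.

The $w_{\ell,0}$ are moduli of independent $\mathcal N(0,\alpha^2)$ variables, and $\mathbb E(w_{\ell,0}+L^{-2})<0.9$. Assumption 1 of Lemma 11 therefore holds with high probability, by a union bound and Markov's inequality.

The label noise at time $t$ is independent of $W_t$. So, except with probability $O(1/K)$,
$$|1+\xi_{j,t}-p_j(W_t)|\ge\frac{\nu}{K(t+1)^2}\quad\text{for all }t\text{ and }j.\tag{16}$$
This gives assumption 3.

**Part (b).** In Fourier coordinates each chain obeys the recursion of Lemma 11 with $\kappa=2$ and $e=0$. So both gains are within $3\nu$ of one for $L/\eta^2\le t\le T$, and the loss is at most $9\nu^2$.

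**Part (a).** By (1), each entry of $g^j_t$ in layer $\ell$ has modulus $|1+\xi_{j,t}-p_j|\,|p_j|/|U^\ell_j|$. With high probability $|U^\ell_j(W_t)|\le N_t^3$ for all $t$. So (16) implies (5), with $a_t=0$. The proof of Theorem 6 used $\delta>0$ only to obtain (5). Its conclusion and the estimate (9) therefore hold up to $T'=\min(\tau,\lfloor T\rfloor)$.

Say the first gain is initially the larger one. By (1) and the oddness of $\Phi$, the first chain obeys the recursion of Lemma 11 with $\kappa=4$ and
$$|e_{\ell,t}|\le4\eta_t\|\Phi_t(g)-\Phi_t(g^1)\|_\infty.$$
Assumption 2 of that lemma follows from (9). The lemma gives $y_t\ge y_0/2$ for $t\le T'$, and $y_t\ge1-3\nu$ for $L/\eta^2\le t\le T'$.

Since $L/\eta^2=L^{2d+1}<K$, this shows $y_{T'}\ge f_{T'}$. So $T'$ is not the relapse time, and $T'=\lfloor T\rfloor$. The lower bound on the loss is now the conclusion of Theorem 6. The upper bound follows from $|p_1-1|\le3\nu$ and $|p_2|=o(1)$. ∎
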